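# Computational Complexity of Unlabeled Sensing with $2k$ Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *unlabeled sensing*, a signal $x\in\mathbb R^k$ must be recovered from the entries of $Ax$, which arrive in an unknown order. Unnikrishnan, Haghighatshoar and Vetterli (IEEE Transactions on Information Theory, 2018) proved that $2k$ random measurements determine every signal, and left the complexity of recovery open. Previous polynomial-time algorithms need $k$ to be constant or the signal to be independent of the matrix. We show that $2k$ measurements suffice to recover **every** real signal in polynomial time. The matrix is a Gaussian matrix rounded, by a particular rule, to polynomially many digits. The same algorithm corrects $e$ arbitrary errors from $2k+2e$ shuffled measurements, and no matrix can save more than one of these measurements. We also treat missing samples, sparse signals and large prime fields. The proof adapts the alignment by sorting that Krishnamurthy, Mazumdar, McGregor and Pal used for mixtures of regressions, with $p$-adic size in place of the usual order.

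## 1 Introduction

Unlabeled sensing, also called shuffled linear regression, is the task of solving a linear system after the correspondence between equations and right-hand sides has been lost. It models data association in robotics, multi-target tracking and sampling with jitter [23]. The number of measurements needed is well understood. Whether that number is compatible with efficient recovery of all signals has remained open.

**Formal Problem Statement.** Let $k\ge2$ and let $A$ be a known $m\times k$ matrix. We receive real numbers $y_1,\dots,y_M$, called *samples*. A *labeling* of size $g$ is an injective map $\pi$ from $g$ of the indices in $[M]$ to the rows $[m]$. A signal $x\in\mathbb R^k$ *explains* $g$ samples if, for some such labeling,

$$y_l=(Ax)_{\pi(l)}\quad\text{for all }l\text{ in the domain of }\pi. \tag{1}$$

Given $A$, $y$ and $g$, the task is to find $x$. In the basic problem $g=M=m$, so $y$ is a permutation of $Ax$. In general, $m-g$ measurements are *missing* and $M-g$ samples are *spurious*.

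We require *universal* recovery: one matrix must work for all real signals, including those chosen with knowledge of the matrix. Such a signal can give any $k$ independent measurements arbitrary values, so no sample reveals its label by itself.

Time is counted in arithmetic operations and comparisons on the samples, plus bit operations for everything else. On rational samples our algorithms also have polynomial bit complexity.

**Related Work.** The closest work is that of Unnikrishnan et al. [23]. They show that, for almost every matrix, any $2k$ unlabeled measurements determine every signal, and fewer do not. Their decoder searches over labelings. Uniqueness was later extended to other transformations and to sparse signals [6, 19, 21]. For arbitrary matrices the problem is NP-hard [18]. The geometric and algebraic algorithms of [7, 22] take polynomial time only for fixed $k$.

Hsu, Shi and Sun [14] use lattice reduction to recover a signal from $k+1$ Gaussian measurements; see also [1]. Their signal is fixed before the matrix is drawn. By the converse in [23], such a guarantee cannot be universal below $2k$ measurements. To our knowledge, no family of matrices with $2k$ rows was known to admit universal recovery in polynomial time.

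Over large finite fields, Con [4], building on [5], proved that some Reed–Solomon codes tolerate an arbitrary permutation together with $m-2k+1$ insertions and deletions. We know of no efficient decoder for those codes. List recovery has been used to decode insertions and deletions when the order is preserved [2].

**Our Results and Techniques.** We begin with samples that are only shuffled, and then allow corruptions.

*Shuffled samples:* We show that $2k$ measurements allow universal recovery in polynomial time (Theorem 1).

The starting point is an idea of Krishnamurthy et al. [16] for a different problem, learning mixtures of sparse linear regressions. They choose Vandermonde queries so that sorting the responses aligns them. The order can change only at a root of a difference polynomial, and there are few roots. They avoid the roots by choosing the queries at random. Our signal may depend on the matrix, so we must decode even when it sits on the roots.

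We arrange that row $i$ equals $p^{a_i}$ times a vector congruent to a Vandermonde row modulo a small prime $p$. Sorting by $p$-adic size then puts all but $k-1$ samples in their proper places, and Reed–Solomon list recovery finds the first base-$p$ digit of $x$.

The main point is that the later digits need no further branching. The differences among $m$ samples and zero have at most $m$ distinct $p$-adic sizes, and the first digit accounts for $m-k+1$ of them. When the $a_i$ have distinct differences, too few sizes remain to confuse any later digit.

Real numbers have no $p$-adic size. We therefore first replace the samples by integers that admit the same labelings, using the method of Frank and Tardos [9].

*Corrupted samples:* The same algorithm corrects $e$ wrong samples among $2k+2e$ (Theorem 3), which is optimal to within one measurement (Theorem 2). With missing samples as well, it reaches the threshold $2g-M\ge2k$ whenever $g\ge 3k$. If samples are only missing, any $2.62k$ of them suffice. In this last case we fall short of the $2k$ that suffice for uniqueness.

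The rounding rule is essential to the proof. We make no claim about unrounded or conventionally rounded Gaussian matrices, and we tolerate only exponentially small additive noise.

**Organization and Notation.** Section 2 treats shuffled samples and Section 3 the extensions. Supporting proofs are in the appendices.

We write $[n]=\{1,\dots,n\}$. For rational $z$, let $v(z)$ be the exponent of $p$ in $z$, with $v(0)=\infty$. For a vector, $v$ is the minimum over its entries. If $v(z)\ge0$, then $\operatorname{res}(z)\in\mathbb F_p$ is the residue of $z$ modulo $p$. For $h\in\mathbb F_p[u]$ of degree less than $k$, let $\operatorname{coef}(h)\in\{0,\dots,p-1\}^k$ be its coefficient vector. For a sequence $I$ of row indices, $A_I$ consists of those rows in that order.

## 2 Shuffled samples and exact recovery

Let $m\ge 2k$ and let $p$ be the least prime greater than $m$. Put

$$a_i=2pi+(i^2\bmod p),\qquad i\in[m].$$

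These numbers are distinct and less than $2p^2$. Call an integer $m\times k$ matrix $A$ *tagged* if

$$A_{ij}\equiv p^{a_i}\,i^{\,j-1}\pmod{p^{a_i+1}}\quad\text{for all }i,j. \tag{2}$$

We write $\alpha=\max_{i,j}|A_{ij}|$ and $B=(k+1)!\,\alpha^k$.

Given a real matrix $G$ and $\epsilon>0$, let $Q=\lceil p^{2p^2}/\epsilon\rceil$. Let $A_{ij}$ be the largest integer at most $QG_{ij}$ that satisfies (2). We call $A$ the *$\epsilon$-rounding* of $G$. The entries of $A/Q$ are within $\epsilon$ of those of $G$, and $\log Q=O(m^2\log m+\log(1/\epsilon))$. Measuring with $A/Q$ is equivalent to measuring with $A$.

**Theorem 1.** *Let $m=2k$ and $\epsilon\le m^{-6k}$. Let $G$ have independent entries with densities at most $1$, for example standard Gaussians, and let $A$ be its $\epsilon$-rounding. With probability at least $1-m^{-k}$ over $G$, Algorithm 1 recovers every $x\in\mathbb R^k$ from every permutation of $Ax$. The algorithm is deterministic and runs in time $\operatorname{poly}(m,\log\alpha)$.*

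---

**Algorithm 1: Unlabeled Recovery**

*Input:* a tagged matrix $A$, samples $y\in\mathbb R^M$, and $g$.

1. Compute the integer vector $\tilde y$ of Lemma 6. Set $H=(k\alpha\max(1,\|\tilde y\|_\infty))^k$, and let $D$ be least with $p^D>2H^4$. Start with the candidate list $\mathcal L=\{0\}$.
2. For each integer $t_0$ with $p^{|t_0|}\le H$, form
$$P=\{(i,\operatorname{res}(p^{-t_0-a_i}\tilde y_l)):\ v(\tilde y_l)=t_0+a_i\},\qquad P'=P\cup\{(i,0):i\in[m]\}.$$
Apply Lemma 4 to $P$ and to $P'$. For each polynomial $h$ returned, set $\hat x=p^{t_0}\operatorname{coef}(h)$ and perform Steps 3 and 4.
3. For $t=t_0+1,\dots,t_0+D-1$:
   - Whenever $v(\tilde y_l-(A\hat x)_i)\ge t+a_i$, sample $l$ *proposes* the value $\operatorname{res}\big(p^{-t-a_i}(\tilde y_l-(A\hat x)_i)\big)$ for row $i$.
   - Erase each row that has no proposal or conflicting proposals. Give every other row its proposed value.
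   - By Berlekamp–Welch decoding, find the polynomial $h$ of degree less than $k$ with $2\cdot\#\text{errors}+\#\text{erasures}\le m-k$. Abandon this branch if there is none.
   - Add $p^t\operatorname{coef}(h)$ to $\hat x$.
4. Find the vector of fractions, with numerators and denominators at most $H^2$ in absolute value, that is congruent to $p^{-t_0}\hat x$ modulo $p^D$. If it exists, add $p^{t_0}$ times it to $\mathcal L$.
5. Find a member of $\mathcal L$ that explains $g$ entries of $\tilde y$, and a labeling $\pi$ witnessing this. Solve (1) for this $\pi$ and the original $y$, and return the solution.

---

The first lemma says that few measurements have an unexpected size. For $z\in\mathbb Q^k$ with $v(z)\ge t$, define the *digit polynomial*

$$h_{z,t}(u)=\sum_{j=1}^k\operatorname{res}(p^{-t}z_j)\,u^{j-1}.$$

**Lemma 1.** *Let $A$ be tagged and $v(z)\ge t$. For every row $i$,*

$$v((Az)_i)\ge t+a_i\quad\text{and}\quad\operatorname{res}\big(p^{-t-a_i}(Az)_i\big)=h_{z,t}(i).$$

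*If $z\ne0$, then $v((Az)_i)=v(z)+a_i$ for all but at most $k-1$ rows. In particular, any $k$ rows of $A$ are linearly independent.*

*Proof.* By (2), $p^{-a_i}A_{ij}$ is an integer congruent to $i^{j-1}$ modulo $p$. This gives the first claim. For $t=v(z)$ the digit polynomial is nonzero, so it vanishes at no more than $k-1$ of the distinct residues $1,\dots,m$. Hence no nonzero rational vector is annihilated by $k$ rows. ∎

For a finite set $S\subset\mathbb Q$, let $\Delta(S)=\{v(w-w'):w,w'\in S,\ w\ne w'\}$. Both parts of the next lemma are classical; the first is the construction of Erdős and Turán [8].

**Lemma 2.** *(a) Two different translates of $\{a_1,\dots,a_m\}$ share at most one element. (b) For nonempty $S$, we have $|\Delta(S)|\le|S|-1$.*

*Proof.* (a) It suffices to show that $a_i-a_j=a_{i'}-a_{j'}\ne0$ forces $i=i'$. Compare quotients and remainders of $a_i+a_{j'}=a_{i'}+a_j$ on division by $2p$. This gives $i-j=i'-j'\ne0$ and $i^2-j^2\equiv i'^2-j'^2\pmod p$. Thus $i+j\equiv i'+j'\pmod p$, and $i=i'$ because $p$ is odd.

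(b) Choose distinct $w,w'\in S$ maximizing $v(w-w')$. For any other $z\in S$, either $v(z-w')=v(w-w')$, or $v(z-w')$ is smaller and therefore equals $v(z-w)$. Deleting $w'$ thus removes at most one element of $\Delta(S)$. The claim follows by induction. ∎

The following lemma is what prevents branching after the first digit.

**Lemma 3.** *Let $A$ be tagged and $x\in\mathbb Q^k$ be nonzero. Let $S$ consist of $0$, the entries of $Ax$, and at most $s$ other rationals. For every $t\ne v(x)$, at most $k+s$ rows $i$ satisfy $t+a_i\in\Delta(S)$.*

*Proof.* By Lemma 2(b), $|\Delta(S)|\le m+s$. Since $0\in S$, Lemma 1 shows that at least $m-k+1$ elements of $\Delta(S)$ lie in $v(x)+\{a_1,\dots,a_m\}$. So at most $k+s-1$ lie outside this translate. By Lemma 2(a), at most one element inside it has the form $t+a_i$. ∎

We use three more facts. The first is the theorem of Guruswami and Sudan [11], with the root-finding procedure of [20].

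**Lemma 4.** *Given $n$ distinct points of $\mathbb F_p^2$, whose first coordinates may repeat, one can list all polynomials of degree less than $k$ whose graphs contain more than $\sqrt{(k-1)n}$ of the points. This takes deterministic time $\operatorname{poly}(n,k,p)$.*

Call $A$ *$n$-separating* if $A_Ix=A_Jx'$ implies $x=x'$, for all real $x,x'$ and all sequences $I,J$, each of $n$ distinct rows. Two labelings of size $g$ have at least $2g-M$ sample indices in common. So if $A$ is $n$-separating and $2g-M\ge n$, at most one signal explains $g$ samples.

**Lemma 5.** *For any $m\ge2k$, with $G$ and $\epsilon$ as in Theorem 1, the $\epsilon$-rounding of $G$ is $2k$-separating with probability at least $1-m^{-k}$.*

**Lemma 6** (after Frank and Tardos [9]). *Given $y\in\mathbb R^M$ and an integer $B\ge1$, one can compute $\tilde y\in\mathbb Z^M$ such that*

$$c\cdot y=0\iff c\cdot\tilde y=0\qquad\text{for all }c\in\mathbb Z^M\text{ with }\|c\|_1\le B.$$

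*The running time and the bit length of $\tilde y$ are $\operatorname{poly}(M,\log B)$.*

Lemmas 5 and 6 are proved in Appendices B and C.

*Proof of Theorem 1.* By Lemma 5 we may assume that $A$ is $2k$-separating. Here $g=M=m=2k$.

*Reduction to integers.* Call a labeling of size $g$ *feasible* for $y$ if (1) has a solution. Any $k$ rows of $A$ are independent. Feasibility therefore means that all $(k+1)\times(k+1)$ minors of the matrix with rows $(A_{\pi(l)},y_l)$ vanish. Each minor has the form $c\cdot y$ with $c$ integral and $\|c\|_1\le B$. By Lemma 6, $y$ and $\tilde y$ have the same feasible labelings.

In particular, some $\tilde x\in\mathbb Q^k$ explains $g$ entries of $\tilde y$. It suffices to prove that $\tilde x\in\mathcal L$. Step 5 then finds a labeling feasible for $\tilde y$, and hence for $y$. The signal it returns explains $g$ samples, so it equals $x$ by separation.

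Assume $\tilde x\ne0$. By Cramer's rule, its entries have numerators and denominators at most $H$ in absolute value. So Step 2 tries $t_0=v(\tilde x)$.

*The first digit.* Let $h=h_{\tilde x,t_0}$. Consider a row $i$ whose value $(A\tilde x)_i$ appears in $\tilde y$. If $h(i)=0$, then $(i,h(i))\in P'$ by definition. Otherwise Lemma 1 gives $(i,h(i))\in P$. Thus the graph of $h$ contains at least $g=2k$ points of $P'$.

Each sample contributes at most one point to $P$, so $|P'|\le M+m=4k$. Since $(2k)^2>4k(k-1)$, Lemma 4 returns $h$. On this branch $v(\tilde x-\hat x)\ge t_0+1$.

*The later digits.* Suppose $v(\tilde x-\hat x)\ge t>t_0$, and let $h=h_{\tilde x-\hat x,t}$. By Lemma 1, the sample equal to $(A\tilde x)_i$ proposes $h(i)$ for row $i$.

Call row $i$ *misled* if some sample $l$ proposes a different value for it. Subtracting the two residues shows that

$$v\big(\tilde y_l-(A\tilde x)_i\big)=t+a_i. \tag{3}$$

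Lemma 3 with $s=0$ now shows that at most $k$ rows are misled. There are therefore no errors and at most $k=m-k$ erasures. The Reed–Solomon code has distance $m-k+1$, so Step 3 finds $h$. After the update, $v(\tilde x-\hat x)\ge t+1$.

*Termination.* At the end of Step 3 we know $p^{-t_0}\tilde x$ modulo $p^D$. Its entries have denominators prime to $p$, and numerators and denominators at most $H^2$ in absolute value. Since $p^D>2H^4$, they are determined by these residues, and the extended Euclidean algorithm finds them [10, §5.10]. Hence $\tilde x\in\mathcal L$.

Finally, $\log H$, $D$, $p$ and the $a_i$ are polynomially bounded. Lemma 4 produces polynomially many branches, and none of them splits again. This proves the time bound. ∎

For almost every matrix, $2k$ shuffled measurements are necessary [23]. Even a specially designed matrix can save at most one.

**Theorem 2.** *Let $A$ be any real $m\times k$ matrix, let $g\le\min(m,M)$, and suppose $2g-M\le2k-2$. Then there is a list of $M$ samples for which two different signals each explain $g$ samples.*

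The proof is in Appendix A.

## 3 Corrupted Samples and Sparse Signals

We now allow missing and spurious samples, chosen by an adversary who knows the matrix and the signal.

**Theorem 3.** *Algorithm 1 recovers every $x\in\mathbb R^k$ that explains $g$ of the $M$ samples, in time $\operatorname{poly}(m,\log\alpha)$, in each of the following cases.*

*(a) $A$ is tagged and $2k$-separating, $2g-M\ge2k$, and*

$$M\ge m\qquad\text{or}\qquad(g-k+1)^2>(k-1)M. \tag{4}$$

*(b) $A$ is any tagged matrix and $2g-M\ge3k-2$.*

By Lemma 5, part (a) applies to rounded Gaussian matrices with high probability. It covers three situations:

- There are $m=M=2k+2e$ samples, of which $e$ are wrong.
- We have $2g-M\ge2k$ and $g\ge3k$. Here $(g-k)^2\ge2k\cdot M/2=kM$.
- We have $g=M\ge2.62k$, with $m$ arbitrary. Here $(g-k)^2\ge kg$, since $2.62>(3+\sqrt5)/2$.

Part (b) needs no randomness. The explicit matrix $A_{ij}=p^{a_i}i^{\,j-1}$ allows recovery from any $3k-2$ of its measurements, in any order.

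### 3.1 Missing and spurious samples

**Lemma 7.** *Every tagged matrix is $(3k-2)$-separating.*

*Proof.* The solutions of $A_Ix=A_Jx'$ form a subspace with a rational basis, so we may take $x$ and $x'$ rational. If one is zero, so is the other, by Lemma 1.

Otherwise, discard the at most $2k-2$ equations in which either side is one of the exceptions in Lemma 1. At least $k\ge2$ equations $(Ax)_i=(Ax')_j$ remain, and each gives $v(x)+a_i=v(x')+a_j$. Lemma 2(a) forces $v(x)=v(x')$, so $i=j$ in all of them. Thus $k$ rows annihilate $x-x'$, and $x=x'$. ∎

*Proof of Theorem 3.* In case (b) we have $2g-M\ge2k$. We also have $g-k+1\ge(M+k)/2\ge\sqrt{kM}$, so (4) holds. In both cases the signal explaining $g$ samples is unique, by hypothesis or by Lemma 7. Moreover $M\le2m$. The reduction to integers, the termination argument and the time bound from Theorem 1 therefore apply unchanged. It remains to check the digits.

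*The first digit.* As before, the graph of $h_{\tilde x,t_0}$ contains at least $g$ points of $P'$, and $|P'|\le M+m$. If $M\ge m$, then

$$g^2\ge(k+M/2)^2\ge2kM>(k-1)(M+m),$$

so Lemma 4 finds this polynomial from $P'$.

The polynomial has at most $k-1$ roots, so its graph also contains at least $g-k+1$ points of $P$. Since $|P|\le M$, Lemma 4 finds it from $P$ under the second alternative in (4).

*The later digits.* Put $d=m-g$ and $s=M-g$, and let $h=h_{\tilde x-\hat x,t}$. A row is misled if it receives a proposal other than $h(i)$. Equation (3) holds for every misled row, whether or not its own measurement is missing. Apply Lemma 3 to the set consisting of $0$, all entries of $A\tilde x$, and the $s$ spurious entries of $\tilde y$. At most $k+s$ rows are misled.

Call row $i$ *unheard* if no sample proposes $h(i)$ for it. Only the $d$ missing rows can be unheard. A row with a wrong value is both misled and unheard. An erased row is at least one of the two. Therefore

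$$2\cdot\#\text{errors}+\#\text{erasures}\le k+s+d=k+m-(2g-M)\le m-k,$$

and Step 3 finds $h$. ∎

### 3.2 Sparse signals, finite precision and prime fields

The following consequences are proved in Appendix D.

**Corollary 1.** *There is a matrix with $4\kappa+2e$ rows, constructible in randomized polynomial time, from whose shuffled measurements every $\kappa$-sparse vector in $\mathbb R^n$ can be recovered in time $\operatorname{poly}(n,\kappa,e)$, even if $e$ samples are wrong.*

**Corollary 2.** *Let $A$ be tagged and $2k$-separating, with $m=2k$ rows, and let $\delta\in(0,1/(4B)]$ be rational. Suppose a rational vector $y$ satisfies*

$$\|y-\Pi Ax\|_\infty\le2^{-m^2}\delta^{m+1}\|y\|_\infty$$

*for an unknown permutation matrix $\Pi$ and $x\in\mathbb R^k$. Then one can compute $\hat x$ with $\|A(x-\hat x)\|_\infty\le2\delta\|y\|_\infty$ in polynomial time.*

**Corollary 3.** *Let $A$, $g$ and $M$ be as in Theorem 3, and let $q>(4^mB)^{2m}$ be prime. Then every $x\in\mathbb F_q^k$ that explains $g$ of $M$ samples in $\mathbb F_q$, with respect to $A\bmod q$, can be recovered in time $\operatorname{poly}(m,\log q)$.*

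For the explicit matrix, Corollary 3 gives a generalized Reed–Solomon code with symbols of $\operatorname{poly}(m)$ bits. It can be decoded in polynomial time after an arbitrary permutation and up to $m-3k+2$ insertions and deletions.

**Remark (The remaining gap).** Condition (4) is used only for the first digit. All later digits are recovered whenever $2g-M\ge2k$. Stronger Reed–Solomon list decoders, such as those of [12, 15], may reduce the constant $2.62$, but we have not pursued this. Efficient universal recovery from exactly $2k$ samples of a much taller matrix remains open. For recovery of almost all signals from such partial data, see [13].

## Appendix A: Proof of Theorem 2

We use a dimension count with a cyclic shift, as in the converse of [23].

Let $n=\max(0,2g-M)$, so $n\le g$ and $n\le2k-2$. We first find $x\ne x'$ whose first $n$ measurements agree as multisets. For $n=0$ any pair will do.

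For $n\geq1$, consider the equations $(Ax)_i=(Ax')_{i+1}$ for $i\in[n]$, with indices modulo $n$. Their solution space has dimension at least two. If some solution has $x\ne x'$, take it. Otherwise there is a space of dimension at least two on which $(Ax)_1=\dots=(Ax)_n$. It contains a nonzero $x$ for which these values vanish, and we take $x'=0$.

List the $n$ common values, followed by measurements $n+1,\dots,g$ of both signals. This gives $2g-n\le M$ samples, which we pad arbitrarily. Each signal explains $g$ of them. ∎

## Appendix B: Proof of Lemma 5

We use the theorem of [23] in the following form: for $m\ge2k$, Lebesgue-almost every real $m\times k$ matrix is $2k$-separating.

Fix sequences $I,J$ of $2k$ distinct rows. For any matrix $X$, the solutions of $X_Ix=X_Jx'$ form a space of dimension $2k-\operatorname{rank}[X_I\ X_J]$. Those with $x=x'$ form a subspace of dimension $k-\operatorname{rank}(X_I-X_J)$. Hence

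$$\operatorname{rank}[X_I\ X_J]\le k+\operatorname{rank}(X_I-X_J), \tag{5}$$

with equality exactly when every solution has $x=x'$.

Let $\rho$ be the maximum rank of $X_I-X_J$, which almost every $X$ attains. By the quoted theorem, some minor of $[X_I\ X_J]$ of order $k+\rho$ is a nonzero polynomial $F$ in the entries of $X$. Its degree is at most $2k$. Whenever $F(X)\ne0$, equality holds in (5).

The entries of the rounding $A$ are independent. Each takes any given value with probability at most $\epsilon$, because that value corresponds to an interval of length at most $\epsilon$ for $G_{ij}$. The usual induction for the Schwartz–Zippel lemma gives $\Pr[F(A)=0]\le2k\epsilon$. There are at most $m^{4k}$ pairs $(I,J)$, so the failure probability is at most $2k\,m^{4k}\epsilon\le m^{-k}$. ∎

## Appendix C: Proof of Lemma 6

The argument is that of [9]. We include it because our input is real.

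We use simultaneous Diophantine approximation [17, Proposition 1.39]. Given $\zeta\in\mathbb Q^M$ and rational $\delta\in(0,1)$, one can find in polynomial time an integer $r$ and $w\in\mathbb Z^M$ with

$$1\le r\le R:=2^{M^2}\delta^{-M},\qquad\|r\zeta-w\|_\infty\le\delta. \tag{6}$$

If $y=0$, return $0$. Otherwise put $\delta=1/(4B)$ and $z=y/\|y\|_\infty$. By binary search, find a dyadic vector $\zeta$ with $\|\zeta-z\|_\infty\le\delta/R$. Applying (6) gives $\|rz-w\|_\infty\le1/(2B)$ and $\|w\|_\infty\le R$.

Suppose $c$ is integral, $\|c\|_1\le B$ and $c\cdot z=0$. Then the integer $c\cdot w$ has absolute value at most $1/2$, so it is zero. Thus $c$ also annihilates $z'=rz-w$.

Whenever $z_l\in\{0,1,-1\}$, we have $w_l=rz_l$. So $z'$ has strictly smaller support than $z$. Repeat with $z'$ in place of $y$ until it vanishes.

This produces integer vectors $w^{(1)},\dots,w^{(n)}$ with $n\le M$, whose real span contains $y$. For integral $c$ with $\|c\|_1\le B$, it follows that $c\cdot y=0$ if and only if $c\cdot w^{(j)}=0$ for every $j$.

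Put $C=BR+1$ and $\tilde y=\sum_jC^jw^{(j)}$. Each $|c\cdot w^{(j)}|$ is less than $C$. If $c\cdot\tilde y=0$, the first nonzero $c\cdot w^{(j)}$ would be divisible by $C$, so all of them vanish. The converse is immediate. All lengths and operation counts are $\operatorname{poly}(M,\log B)$.

For rational $y$, a common denominator of the normalized vector does not increase between iterations. The bit complexity is therefore polynomial too. ∎

## Appendix D: Proofs of Corollaries 1–3

*Corollary 1.* Let $k=2\kappa$ and let $V$ be the $k\times n$ matrix $V_{jl}=l^{\,j-1}$. Measure with $AV$, where $A$ has $2k+2e$ rows and is obtained from Lemma 5 with entries of $G$ uniform on $[0,1]$. For a sparse signal $\beta$, Theorem 3(a) recovers $V\beta$. Prony's method then recovers $\beta$ from these $2\kappa$ moments. The roots of its annihilating polynomial are found by testing $1,\dots,n$. ∎

*Corollary 2.* The case $y=0$ is trivial, so scale to $\|y\|_\infty=1$. Apply (6) with $\zeta=y$. The noise is at most $\delta/R$, so $\|r\Pi Ax-w\|_\infty\le2\delta$.

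As in Appendix C, every integral $c$ with $\|c\|_1\le B$ that annihilates $\Pi Ax$ also annihilates $w$. The true labeling is therefore feasible for $w$, say $w=\Pi A\tilde x$. Algorithm 1 finds $\tilde x$, and $\hat x=\tilde x/r$ has the stated accuracy. ∎

*Corollary 3.* We use an algorithmic form of the rectification principle [3]. Every $k\times k$ minor of $A$ is nonzero and less than $q$ in absolute value, so it is invertible modulo $q$. If $y=0$, this gives $x=0$.

Otherwise the lattice $\mathbb Zy+q\mathbb Z^M$ has determinant $q^{M-1}$. Lattice reduction [17] finds a nonzero vector $\tilde y$ in it with

$$\|\tilde y\|_\infty\le2^Mq^{1-1/M}<q/B,$$

where we used $M\le2m$. Thus $\tilde y\equiv\lambda y\pmod q$ for a computable $\lambda\ne0$.

For integral $c$ with $\|c\|_1\le B$, we have $|c\cdot\tilde y|<q$. So $c\cdot y=0$ in $\mathbb F_q$ implies $c\cdot\tilde y=0$ in $\mathbb Z$. The true labeling is therefore feasible for $\tilde y$ over $\mathbb Q$. By Theorem 3, Algorithm 1 finds its solution $\tilde x$. Cramer's rule shows that the denominators of $\tilde x$ are prime to $q$, and that $x=\lambda^{-1}\tilde x$ in $\mathbb F_q^k$. ∎
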